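\documentclass[reqno,10pt]{amsart}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}

\title[Detection boundary for mildly-explosive roots]
{The sharp detection boundary for mildly-explosive roots in autoregressive models of growing order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n$ observations of an autoregression of order $p$, where $\log n\ll p\ll n$ and the positions and multiplicities of the roots are unrestricted. We determine how finely the modulus $\rho$ of the largest root can be resolved. For an explicit function $\Phi$, the hypotheses $\rho\le e^{\alpha p/n}$ and $\rho\ge e^{\beta p/n}$ can be separated with vanishing errors if $\beta>\Phi(\alpha)$, and no test beats guessing if $\beta<\Phi(\alpha)$. In particular, the threshold for detecting an explosive root is $1+(0.895\ldots)p/n$. The boundary is the same for Gaussian white noise as for a large class of unknown noises, which contains every centered stationary Gaussian sequence. One least squares statistic attains the whole boundary. At every individual model, it also gives asymptotically the smallest upper confidence bound for $\max(\rho,1)$ that is valid over all models.
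\end{abstract}

\maketitle

\section{Introduction}\label{s1}

\noindent Whether a time series has a root beyond unity is a basic question in econometrics, and it underlies the tests for asset price bubbles that follow Phillips, Wu \& Yu \cite{PWY}. The errors in such regressions are seldom independent, and they may have roots near unity themselves. In this paper, we study a first order autoregression whose errors form an arbitrary autoregression,
\begin{equation}\label{model}
\begin{cases}
X_t=\theta_1X_{t-1}+\varepsilon_t\\
(1-\theta_2L)\cdots(1-\theta_pL)\varepsilon_t=V_t
\end{cases},\qquad t=0,1,\dots,n-1,
\end{equation}
where $L$ is the lag operator and $X_t=\varepsilon_t=0$ for $t<0$. Equivalently,
\[
a(L)X_t=V_t,\qquad a(z)=\prod_{j=1}^p(1-\theta_jz).
\]
Only $X_0,\dots,X_{n-1}$ are observed. The polynomial $a$ is real. Apart from this, the roots $\theta_j$ are arbitrary complex numbers which may depend on $n$. The parameter of interest is
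\[
\rho(a)=\max_{1\le j\le p}|\theta_j|.
\]

\vskip5pt

Several classical models are special cases of (\ref{model}). For $p=1$ and a fixed {\it explosive} root, White \cite{White} and Anderson \cite{Anderson} found the Cauchy limit of the least squares estimator under Gaussian noise. Phillips \& Magdalinos \cite{PM} obtained the same limit for {\it mildly-explosive} roots $1+\gamma/k_n$, where $k_n\to\infty$ and $k_n=o(n)$. Magdalinos \cite{Mag} allowed long memory errors, and Blumensaat \cite{Blu} recently treated a fixed explosive root under general dependence. For inference that is uniform in one persistent root, see Mikusheva \cite{Mik} and Magdalinos \& Petrova \cite{MP}. For a fixed polynomial with arbitrary roots, Lai \& Wei \cite{LW} proved strong consistency. Models of fixed order with roots on or near the unit circle were analysed by Chan \& Wei \cite{CW}, Buchmann \& Chan \cite{BC} and Badreau \& Pro\"{i}a \cite{BP}.

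\vskip5pt

Our starting point is the work of Jiang, Yu \& Yang \cite{JYY}. Following Nabeya \& Perron \cite{NP}, they took $p=2$ in (\ref{model}), and they made both roots mildly explosive. They showed that the first order least squares coefficient follows the root of larger modulus, in whichever equation it appears. They also found that a {\it double} root shifts this coefficient by about $1/n$, so that multiplicity imitates additional explosiveness. They asked what can be said when the roots lie on different sides of unity or approach it at different rates.

\vskip5pt

This raises a question about all procedures, not only least squares. If many roots may gather near the circle in any pattern, how large must an explosive root be before it can be recognized? The limit theorems above keep the order fixed. The near observational equivalence results of Cochrane \cite{Coch} and Blough \cite{Blough} concern unit roots against stationarity with unrestricted short-run dynamics. Finite-sample bounds for unstable systems, such as those of Sarkar \& Rakhlin \cite{SR}, concern the coefficients, and multiple roots are very sensitive to the coefficients. To our knowledge, even the order of magnitude of the answer has not been determined for growing $p$.

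\vskip5pt

We give the answer with its exact constant. The critical scale is the moderate deviation scale $k_n=n/p$. On this scale we find the complete boundary between hypotheses on $\rho(a)$ that can be separated and hypotheses that cannot, on both sides of the unit circle. For non-explosive against explosive models the boundary is
\[
\log\rho=\kappa\,\frac pn,\qquad \kappa=\max_{u\ge0}\frac{2u}{\cosh^2u}\approx0.8955.
\]
We also identify, for each individual model, the largest explosive root that the data cannot rule out, and we estimate it consistently. The procedure regresses a geometric sequence on the lags of the data and uses no knowledge of the noise law.

\vskip5pt

The main results are stated and discussed in Section \ref{s2}. Section \ref{s3} lists numerical values of the boundary. Section \ref{s4} derives the theorems from a series of lemmas, which are proved in Section \ref{s5}.

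\section{Results and discussions}\label{s2}

\subsection{Main results}
Let $\cA_p$ be the set of real polynomials of degree at most $p$ with $a(0)=1$, so that some $\theta_j$ may be zero. Write $x^+=\max(x,0)$ and
\[
k=k_n=\frac np,\qquad \gamma(a)=k\log\rho(a)\in[-\infty,\infty).
\]
We make two assumptions.

\vskip3pt
\noindent(A1) The order $p=p_n$ satisfies $p/\log n\to\infty$ and $p/n\to0$.

\vskip3pt
\noindent(A2) For a fixed $K\ge6$, the law of $V=(V_0,\dots,V_{n-1})$ belongs to the class $\cV_n$ of laws on $\mathbb R^n$ such that, with $\|V\|_1=\sum_t|V_t|$,
\begin{equation}\label{noise}
P\Big(\Big|\sum_{t=0}^{n-1}V_tz^t\Big|\le n^{-K}\|V\|_1\Big)\le n^{-3}
\qquad\text{for all complex }|z|\le e^{-1/n}.
\end{equation}
Remark \ref{r-noise} below gives examples. We write $P_a$ for the law of the data when the $V_t$ are i.i.d.\ $N(0,1)$, and $d_{TV}$ for the total variation distance.

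For $\theta\in\mathbb C$, let $D_n(\theta)$ be the residual norm in the regression of $\theta^t$ on the data,
\[
D_n(\theta)^2=\min_{c\in\mathbb C^p}\sum_{t=0}^{n-1}\Big|\theta^t-\sum_{j=0}^{p-1}c_jX_{t-j}\Big|^2 .
\]
Our statistic is
\begin{equation}\label{stat}
\hat\gamma_n=\sup\{k\log|\theta|:\ |\theta|\ge1,\ D_n(\theta)\le\tau_n\},\qquad \tau_n=\exp\sqrt{p\log n}.
\end{equation}
By (A1), $\tau_n=e^{o(p)}$, and $\tau_n$ eventually exceeds every fixed power of $n$. Since $D_n(1)\le\sqrt n$, we have $\hat\gamma_n\ge0$ for large $n$.

The boundary is the function
\begin{equation}\label{Phi}
\Phi(\alpha)=
\begin{cases}
\displaystyle\sup_{u\ge0}\Big(\frac{2u}{\cosh^2u}+\alpha\tanh u\Big),&\alpha\le2,\\[8pt]
\text{the positive solution $x$ of }\ x\tanh(x/2)=\alpha,&\alpha\ge2.
\end{cases}
\end{equation}
The two expressions agree at $\alpha=2$. The function $\Phi$ is continuous and nondecreasing, it vanishes on $(-\infty,-2]$, and $\Phi(0)=\kappa$. Moreover,
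\begin{equation}\label{Phi-prop}
\alpha^+<\Phi(\alpha)\le\alpha^++\kappa\quad(\alpha>-2),\qquad \lim_{\alpha\to\infty}(\Phi(\alpha)-\alpha)=0 .
\end{equation}
These facts are checked in the proof of Lemma \ref{l-poly}. We put $\Phi(-\infty)=0$.

\begin{thm}\label{thm-1}
Assume (A1). For real $\alpha<\beta$, consider in model (\ref{model}) the hypotheses
\[
H_0:\ \rho(a)\le e^{\alpha p/n}\qquad\text{and}\qquad H_1:\ \rho(a)\ge e^{\beta p/n}.
\]

\noindent(1) If $\beta>\Phi(\alpha)$, then the test that rejects $H_0$ when $\hat\gamma_n\ge\beta$ has both error probabilities tending to zero, uniformly over the polynomials $a\in\cA_p$ in the respective hypothesis and the noise laws in $\cV_n$.

\vskip3pt
\noindent(2) If $\beta<\Phi(\alpha)$, then for all large $n$ there is $a'\in\cA_p$ satisfying $H_1$ such that
\[
d_{TV}(P_{a_\alpha},P_{a'})\le\frac1n,\qquad\text{where }\ a_\alpha(z)=(1-e^{\alpha/k}z)^p .
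\]
Hence the two maximal error probabilities of any test have sum at least $1-1/n$, even if the noise is known to be i.i.d.\ $N(0,1)$.
\end{thm}

Theorem \ref{thm-1} is the worst case of a result that holds model by model. Let $\cE(a)$ be the space of complex sequences $g=(g_t)_{t\ge0}$ with $a(L)g_t=0$ for $t\ge p$, and put $|g|_m=\max_{0\le t<m}|g_t|$. We define the {\it apparent growth rate} of $a$ as
\begin{equation}\label{Gamma}
\Gamma_n(a)=\min\big\{\beta\ge0:\ |g_t|\le e^{\beta t/k}|g|_n\ \text{ for all }g\in\cE(a),\ t\ge0\big\}.
\end{equation}
It measures how fast a noise-free solution can grow if it is bounded by one during the sample.

\begin{thm}\label{thm-2}
Assume (A1), and let $\epsilon>0$.
\vskip3pt

\noindent(1) Uniformly over $a\in\cA_p$ and the noise laws in $\cV_n$,
\[
P\big(\Gamma_n(a)\le\hat\gamma_n\le\Gamma_n(a)+\epsilon\big)\longrightarrow1 .
\]

\noindent(2) For all large $n$ and every $a\in\cA_p$ with $\Gamma_n(a)>\epsilon$, there is $a'\in\cA_p$ with
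\[
\gamma(a')\ge\Gamma_n(a)-\epsilon,\qquad d_{TV}(P_a,P_{a'})\le1/n .
\]

\noindent(3) For all large $n$ and every $a\in\cA_p$,
\[
\gamma(a)^+\le\Gamma_n(a)\le\Phi(\gamma(a))+\epsilon .
\]
Moreover, $\Gamma_n(a_\alpha)\to\Phi(\alpha)$ for each real $\alpha$.
\end{thm}

\begin{rmk}
By parts (1) and (3), $\hat\gamma_n$ is an upper confidence bound for $\gamma(a)^+$ whose coverage tends to one uniformly. Let $U_n\ge0$ be any other statistic with $P_a(U_n\ge\gamma(a))\ge c$ for all $a\in\cA_p$. Applying this to $a'$ in part (2), we get for large $n$
\[
P_a\big(U_n\ge\Gamma_n(a)-\epsilon\big)\ge c-1/n\qquad\text{for every }a\in\cA_p .
\]
In this sense $\hat\gamma_n$ cannot be improved at any model.
\end{rmk}

\begin{cor}\label{cor}
(1) Assume (A1), and let $\epsilon>0$. Then
\[
P\big(|\hat\gamma_n-\kappa/2-\gamma(a)^+|\le\kappa/2+\epsilon\big)\to1
\]
uniformly over $\cA_p$ and $\cV_n$. On the other hand, every estimator $T_n$ satisfies
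\[
\liminf_{n\to\infty}\ \sup_{a\in\cA_p}P_a\big(|T_n-\gamma(a)^+|\ge\kappa/2-\epsilon\big)\ge1/2 .
\]

\noindent(2) Let $b_n\to\infty$ with $b_n=o(n/\log n)$, and let $q_n$ be any sequence of orders. Then $b_n(\log\rho(a))^+$ can be estimated consistently, uniformly over $\cA_{q_n}$ and $\cV_n$, if and only if $q_n=o(n/b_n)$.
\end{cor}

For example, let $0<\nu<1$. The coefficient $\gamma\ge0$ of a dominant root of modulus $\exp(\gamma/n^{\nu})$ can be recovered, wherever the other roots lie, exactly when their number is $o(n^{1-\nu})$.

\begin{rmk}\label{r-noise}
Condition (\ref{noise}) holds for large $n$ in the following cases. Write $v(z)=\sum_tV_tz^t$.

(i) $V$ is any nonzero centered stationary Gaussian sequence. Its spectral measure $F$ may depend on $n$, and by scale invariance we may take it to have mass one. For $|z|\le e^{-1/n}$,
\[
E|v(z)|^2=\int\frac{|1-z^ne^{in\lambda}|^2}{|1-ze^{i\lambda}|^2}\,dF(\lambda)\ge\frac{(1-e^{-1})^2}{4}.
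\]
So $\Re v(z)$ or $\Im v(z)$ has variance at least $0.04$, and $P(|v(z)|\le n^{-4})\le4n^{-4}$. Also $P(\|V\|_1>n^2)\le2ne^{-n^2/2}$. Thus $K=6$ is enough.

(ii) For some $c,C>0$, we have $\max_tE|V_t|^c\le n^C$, and $V_0$ has a conditional density at most $n^C$ given $V_1,\dots,V_{n-1}$. Then $P(|v(z)|\le x)\le2xn^C$. Markov's inequality for $\max_t|V_t|$ gives (\ref{noise}) with $K=K(c,C)$. This case allows heavy tails, changing variances, an intercept and polynomial trends.
\end{rmk}

\subsection{Discussions}

We add some comments on the scope of these results and on their relation to earlier work.

\begin{enumerate}
\item Jiang, Yu \& Yang \cite{JYY}, like Magdalinos \cite{Mag}, read their Cauchy limits as evidence that explosive asymptotics do not depend on the dependence in the errors. Theorem \ref{thm-1} gives a minimax form of this principle and shows where it ends. Unknown stationary Gaussian dependence does not move the boundary at all. Roots of the error process near the circle, started from zero, can blur $(\log\rho)^+$ by $\kappa/n$ each, and to first order by no more.

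\item The result also limits tests of nonstationarity. Since $\Phi(-c)>0$ for $0<c<2$, the model with all roots equal to $e^{-cp/n}<1$ is indistinguishable from an explosive one. Any test of $\rho\ge1$ that is valid over $\cA_p$ therefore has power at most its size plus $1/n$ there. This is a quantitative counterpart of \cite{Blough,Coch} for a given lag order. If all roots have modulus at most $e^{-2p/n}$, then every $\beta>0$ can be excluded.

\item Choosing $p$ too large does no harm on the scale $p/n$. Suppose that $a$ has only $o(p)$ nonzero roots, and fix $c\in(0,1)$. For $g\in\cE(a)$, the sequence $(g_{p+t})_{t\ge0}$ lies in the corresponding space of order $\lceil cp\rceil$. Part (3) of Theorem \ref{thm-2}, with this order and sample size $n-p$, gives $\Gamma_n(a)\le\gamma(a)^++\kappa c+o(1)$. Hence $\hat\gamma_n-\gamma(a)^+\to0$ in probability. This covers two roots on either side of unity and with different rates, as asked in \cite{JYY}, although it gives consistency and not a limit law.

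\item Several of our tools are classical. Growth bounds of the type (\ref{Gamma}) go back to Tur\'an \cite{Turan}; see also Nazarov \cite{Naz} and the recent paper of Zhang \cite{Zhang} on real frequencies. We need the exact exponent for every $\alpha$, and we prove the required form. Lemma \ref{l-poly} is a standard computation in weighted potential theory \cite{ST}. Polynomials of small norm with prescribed zeros were studied by Hal\'asz \cite{Hal} and Lachance, Saff \& Varga \cite{LSV}. Measuring the distance from a geometric sequence to a subspace built from the data is the idea of the MUSIC algorithm \cite{Schmidt}. The two steps that connect these tools with the statistical problem are Lemma \ref{l-pert}, which produces the indistinguishable model, and Proposition \ref{p-noise}, which removes the noise path by path.

\item We do not settle the case $\beta=\Phi(\alpha)$, or the sharp boundary when $p=O(\log n)$ or when $p$ is proportional to $n$. The zero initial condition, also imposed in \cite{JYY}, is used in the proofs.
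\end{enumerate}

\section{Numerical values}\label{s3}

\noindent For $-2\le\alpha\le2$, the supremum in (\ref{Phi}) is attained where $u\tanh u=(2+\alpha)/4$. This gives the following values.
\[
\begin{array}{c|ccccccc}
\alpha&\le-2&-1&0&1&2&3&5\\\hline
\Phi(\alpha)&0&0.325&0.895&1.602&2.399&3.244&5.064
\end{array}
\]
The gap $\Phi(\alpha)-\alpha^+$ is largest at the unit circle, and it decays like $2\alpha e^{-\alpha}$ on the explosive side. For $n=400$ and $p=20$, the number $e^{\kappa p/n}$ is about $1.046$. These figures come from the asymptotic formula and not from simulations. The threshold $\tau_n$ in (\ref{stat}) has not been tuned for finite samples.

\section{Proofs of main results}\label{s4}

\subsection{Some preliminary lemmas}

We assume (A1) from now on. The definitions of $\cE(a)$, $\gamma(a)$, $\Gamma_n(a)$ and $D_n$ make sense for complex $a$ and complex noise, and we allow these unless we write $a\in\cA_p$.

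A sequence $g$ belongs to $\cE(a)$ exactly when $\sum_tg_tz^t=f(z)/a(z)$ for a polynomial $f$ of degree less than $p$. Therefore the linear combinations of $X_t,\dots,X_{t-p+1}$ are exactly the convolutions $(g*V)_t=\sum_{i=0}^tg_{t-i}V_i$ with $g\in\cE(a)$.

A {\it filter} for $a$ is a polynomial $\Psi(w)=\sum_i\psi_iw^i$ divisible by $\chi(w)=\prod_{j=1}^p(w-\theta_j)$. It satisfies $\sum_i\psi_ig_{t+i}=0$ for all $g\in\cE(a)$ and $t\ge0$. Put $\|\Psi\|=\max_{|w|=1}|\Psi(w)|$ and
\begin{align*}
\Lambda_m(\theta)&=\max\{|\Psi(\theta)|:\ \Psi\text{ is a filter},\ \deg\Psi\le m,\ \|\Psi\|\le1\},\\
d_m(\theta)&=\min_{g\in\cE(a)}\ \max_{0\le t\le m}|\theta^t-g_t| .
\end{align*}
The first lemma relates filters to the growth of solutions. It holds for every order.

\begin{lem}\label{l-dual}
(1) We have $\Lambda_m(\theta)\ge d_m(\theta)$.

\vskip3pt
\noindent(2) If $R>\max(1,\rho(a))$ and $\Lambda_m(\theta)\ge\Lambda>0$ for all $|\theta|=R$, then
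\[
|g_t|\le m^2\Lambda^{-1}R^t|g|_m\qquad(g\in\cE(a),\ t\ge m).
\]

\noindent(3) Suppose that $|g_t|\le Cr^t|g|_m$ for all $g\in\cE(a)$ and $t\ge m$, where $r\ge1$. Then, for $|\theta|>r$,
\[
d_m(\theta)\ge\Big(\frac{|\theta|}r\Big)^m\Big(1+C\,\frac{1+|\theta|}{|\theta|-r}\Big)^{-1}.
\]
\end{lem}

The next two lemmas compute the largest apparent growth rate, first for coincident roots and then for all configurations.

\begin{lem}\label{l-poly}
(1) For real $\alpha$ and every polynomial $q$ of degree at most $d$,
\[
|q(x)|e^{\alpha dx}\le e^{\Phi(\alpha)dx}\max_{0\le y\le1}|q(y)|e^{\alpha dy}\qquad(x\ge1).
\]

\noindent(2) If $\alpha>-2$ and $\beta<\Phi(\alpha)$, there are an open interval $I\subset(1,\infty)$ and polynomials $q_d$ of degree $d-1$ such that, for all large $d$,
\[
|q_d(x)|e^{\alpha dx}>e^{\beta dx}\max_{0\le y\le1}|q_d(y)|e^{\alpha dy}\qquad(x\in I).
\]
\end{lem}

\begin{lem}\label{l-worst}
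If $\beta>\Phi(\alpha)$, then for all large $n$, every $a$ with $\gamma(a)\le\alpha$ has $\Gamma_n(a)\le\beta$.
\end{lem}

Beyond the apparent growth rate there is a filter with an exponential gain, and it can be taken shorter than the sample.

\begin{lem}\label{l-short}
Given $B,\eta>0$, there is $\delta\in(0,1/3]$ such that, for all large $n$,
\[
\Lambda_{\lfloor(1-\delta)n\rfloor}(\theta)\ge e^{\eta p/5}\qquad\text{whenever}\quad\Gamma_n(a)+\eta\le k\log|\theta|\le B .
\]
\end{lem}

In the other direction, a growing solution produces an indistinguishable model.

\begin{lem}\label{l-pert}
Let $a\in\cA_p$ and $\beta>\gamma(a)$. Suppose that some $g\in\cE(a)$ with $|g|_n\le1$ satisfies
\begin{equation}\label{big}
|g_t|>2n^3\exp\big((\beta+1/p)(t+1)/k\big)
\end{equation}
for some $t\ge0$. Then there is $a'\in\cA_p$ with $\gamma(a')>\beta$ and $d_{TV}(P_a,P_{a'})\le1/n$.
\end{lem}

It remains to deal with the noise. We call a polynomial $v(z)=\sum_{t<n}v_tz^t$ {\it regular} if $\sum_t|v_t|\le1$ and every $s_0$ with $\Re s_0\ge1$ lies within distance $1/2$ of a point $s$ with $|v(e^{-s/k})|\ge n^{-K-1}$.

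\begin{lem}\label{l-reg}
(1) Uniformly over $\cV_n$, the polynomial $\sum_tV_tz^t/\|V\|_1$ is regular with probability tending to one.

\vskip3pt
\noindent(2) Let $Q$ be a compact subset of $\{\Re s>0\}$. There is $C=C(Q,K)$ such that, for every regular $v$ and real $y$,
\[
v(e^{-s/k})=Z(s)H(s)\qquad(\Re s>0).
\]
Here $Z$ is a monic polynomial of degree at most $C\log n$ with zeros within distance $C$ of $iy$, and $H$ is analytic with $n^{-C}\le|H|\le n^C$ on $Q+iy$.
\end{lem}

The following deterministic statement is the main step in the upper bound.

\begin{pro}\label{p-noise}
Given $B,\eta>0$, the following holds for all large $n$. If $a(L)X_t=v_t$ for $0\le t<n$, with zero initial values and a regular polynomial $v$, then
\[
D_n(\theta)>\tau_n\qquad\text{whenever}\quad\Gamma_n(a)+2\eta\le k\log|\theta|\le B .
\]
\end{pro}

Finally, we record the effect of {\it damping}. Let $c\in\mathbb C$ with $\Re c\ge0$. Multiplying $X_t$, $v_t$ and $g_t$ by $e^{-ct/k}$ replaces $a(z)$ by $a^c(z)=a(e^{-c/k}z)$ and preserves regularity. If $D_n^c$ is computed from the damped data, the definitions give
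\begin{equation}\label{damp}
\gamma(a^c)=\gamma(a)-\Re c,\qquad \Gamma_n(a)\le\Gamma_n(a^c)+\Re c,\qquad D_n^c(\theta e^{-c/k})\le D_n(\theta).
\end{equation}
For imaginary $c$ the operation is a rotation, and equality holds throughout.

\subsection{Proof of Theorems \ref{thm-1} and \ref{thm-2}}

We prove Theorem \ref{thm-2} first, beginning with its last part.

\vskip5pt
\noindent\textbf{Proof of part (3) in Theorem \ref{thm-2}.}
Since $(\theta_j^t)_{t\ge0}\in\cE(a)$, letting $t\to\infty$ in (\ref{Gamma}) gives $\Gamma_n(a)\ge\gamma(a)^+$. By (\ref{Phi-prop}), choose $\alpha_0>0$ with $\Phi(\alpha_0)\le\alpha_0+\epsilon/4$. Lemma \ref{l-worst} shows that, for large $n$,
\begin{equation}\label{a0}
\gamma(a)\le\alpha_0\quad\Longrightarrow\quad\Gamma_n(a)\le\alpha_0+\epsilon/2 .
\end{equation}
Damping with $c=\gamma(a)-\alpha_0$ then gives
\begin{equation}\label{a1}
\gamma(a)\ge\alpha_0\quad\Longrightarrow\quad\Gamma_n(a)\le\gamma(a)+\epsilon/2 .
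\end{equation}
This proves the upper bound when $\gamma(a)\ge\alpha_0$. For smaller $\gamma(a)$, apply Lemma \ref{l-worst} at the points of a fine finite grid in $[-2,\alpha_0]$, and use the continuity of $\Phi$.

If $\alpha\le-2$, the two bounds already give $\Gamma_n(a_\alpha)\to0$. Let $\alpha>-2$ and $\beta<\Phi(\alpha)$. With $q_p$ from part (2) of Lemma \ref{l-poly}, the sequence $g_t=q_p(t/n)e^{\alpha t/k}$ belongs to $\cE(a_\alpha)$. It satisfies $|g_t|>e^{\beta t/k}|g|_n$ when $t/n\in I$. Hence $\Gamma_n(a_\alpha)>\beta$ for large $n$.\hfill$\Box$

\vskip5pt
\noindent\textbf{Proof of part (1) in Theorem \ref{thm-2}.}
We first show that, for large $n$ and nonrandom $|\theta|\ge1$,
\begin{equation}\label{cover}
d_n(\theta)\le n^2\quad\Longrightarrow\quad P(D_n(\theta)\le\tau_n)\ge1-n^{-3}.
\end{equation}
If $|\theta|<e^{1/n}$, then $D_n(\theta)\le e\sqrt n$. Otherwise, take $g\in\cE(a)$ with $|\theta^t-g_t|\le n^2$ for $t\le n$, and put $\xi=\sum_{i<n}\theta^{-i}V_i$. For $t<n$,
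\[
(g*V)_t-\xi\theta^t=\sum_{i\le t}(g_{t-i}-\theta^{t-i})V_i-\sum_{t<i<n}\theta^{t-i}V_i .
\]
The right side is at most $n^2\|V\|_1$ in modulus. By (\ref{noise}), $|\xi|>n^{-K}\|V\|_1$ with probability at least $1-n^{-3}$. On this event, division by $\xi$ gives $D_n(\theta)\le n^{K+3}\le\tau_n$. This proves (\ref{cover}).

We deduce that $P(\hat\gamma_n\ge\Gamma_n(a))\ge1-n^{-3}$. This is trivial if $\Gamma_n(a)=0$. If $\Gamma_n(a)=\gamma(a)>0$, apply (\ref{cover}) to a root of largest modulus, for which $d_n=0$. In the remaining case, take $\gamma(a)^+<\beta<\Gamma_n(a)$. Some $\theta$ with $|\theta|=e^{\beta/k}$ has $\Lambda_n(\theta)<n^2$, because otherwise part (2) of Lemma \ref{l-dual} would give $\Gamma_n(a)\le\beta$. Part (1) of that lemma and (\ref{cover}) give $P(\hat\gamma_n\ge\beta)\ge1-n^{-3}$. Now let $\beta\uparrow\Gamma_n(a)$.

For the upper bound, note that $D_n$ does not change when the data are divided by $\|V\|_1$. By Lemma \ref{l-reg}, we may thus assume that the noise polynomial is regular. Take $\alpha_0$ as in (\ref{a0}), and put $B=\alpha_0+\epsilon$ and $\eta=\epsilon/4$. Let $\theta$ satisfy $\beta:=k\log|\theta|\ge\Gamma_n(a)+\epsilon$. If $\beta\le B$, Proposition \ref{p-noise} gives $D_n(\theta)>\tau_n$. If $\beta>B$, damp with $c=\beta-B$. Then $\gamma(a^c)\le\Gamma_n(a)-c\le\alpha_0$, so $\Gamma_n(a^c)+2\eta\le B$ by (\ref{a0}). Proposition \ref{p-noise} and (\ref{damp}) give $D_n(\theta)\ge D_n^c(\theta e^{-c/k})>\tau_n$. Hence $\hat\gamma_n\le\Gamma_n(a)+\epsilon$.\hfill$\Box$

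\vskip5pt
\noindent\textbf{Proof of part (2) in Theorem \ref{thm-2}.}
Put $\beta=\Gamma_n(a)-\epsilon>0$. If $\beta\le\gamma(a)$, take $a'=a$. Otherwise (\ref{a1}) forces $\gamma(a)<\alpha_0$, and then $\beta\le\alpha_0$ by (\ref{a0}). By (\ref{Gamma}), there are $g\in\cE(a)$ with $|g|_n=1$ and an index $t$ with $|g_t|>e^{(\beta+\epsilon/2)t/k}$. Necessarily $t\ge n$, so $t/k\ge p$. Since $p/\log n\to\infty$ and $\beta$ is bounded, (\ref{big}) holds for all large $n$, uniformly in $a$. Lemma \ref{l-pert} completes the proof.\hfill$\Box$

\vskip5pt
\noindent\textbf{Proof of Theorem \ref{thm-1}.}
For part (1), take $0<2\epsilon<\beta-\Phi(\alpha)$. By Theorem \ref{thm-2}, with probability tending to one uniformly,
\begin{equation}\label{sandwich}
\gamma(a)^+\le\hat\gamma_n\le\Phi(\gamma(a))+2\epsilon .
\end{equation}
On this event, $\hat\gamma_n<\beta$ under $H_0$ and $\hat\gamma_n\ge\beta$ under $H_1$.

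For part (2) with $\alpha>-2$, we have $\Gamma_n(a_\alpha)\to\Phi(\alpha)>\beta^+$. So part (2) of Theorem \ref{thm-2} applies with a small $\epsilon$. If $\alpha\le-2$, then $\alpha<\beta<0$. Put $t_0=k(p-1)/|\alpha|$ and
\[
g_t=(t/t_0)^{p-1}e^{\alpha(t-t_0)/k}.
\]
Then $g\in\cE(a_\alpha)$ and $0\le g_t\le1$, since the maximum over real $t\ge0$ is at $t_0$. At $t=\lceil t_0\rceil$ we have $g_t\ge e^{\alpha/k}\to1$, while the right side of (\ref{big}) is $\exp(-(|\beta/\alpha|+o(1))p)$. So Lemma \ref{l-pert} applies.\hfill$\Box$

\vskip5pt
\noindent\textbf{Proof of Corollary \ref{cor}.}
The first claim in (1) follows from (\ref{sandwich}) and (\ref{Phi-prop}). For the second, we may assume $\epsilon<\kappa/2$. Theorem \ref{thm-1} with $\alpha=0$ gives two models within total variation distance $1/n$ whose values of $\gamma(a)^+$ differ by at least $\kappa-2\epsilon$. No number lies at distance less than $\kappa/2-\epsilon$ from both values, and the claim follows.

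For (2), suppose first that $q_n=o(n/b_n)$. The order $p=\max(q_n,\lceil\sqrt{n\log n/b_n}\,\rceil)$ satisfies (A1), and $b_np/n\to0$. By (1), $(b_np/n)\hat\gamma_n$ is uniformly consistent. Conversely, suppose that $q_n\ge cn/b_n$ along a subsequence, for some $c>0$. Then $p=\lfloor cn/b_n\rfloor$ satisfies (A1), $b_np/n\to c$, and $\cA_p\subset\cA_{q_n}$ along the subsequence. The lower bound in (1) rules out uniform consistency.\hfill$\Box$

\section{Technical appendix and proofs}\label{s5}

\noindent\textbf{Proof of Lemma \ref{l-dual}.}
For part (1), the Hahn--Banach theorem gives $\psi_0,\dots,\psi_m$ with
\[
\sum_i|\psi_i|\le1,\qquad\sum_i\psi_i\theta^i=d_m(\theta),\qquad\sum_i\psi_ig_i=0\quad(g\in\cE(a)).
\]
The remainder of $\Psi(w)=\sum_i\psi_iw^i$ modulo $\chi$ also has the last property. It vanishes, because $g_0,\dots,g_{p-1}$ are arbitrary. So $\Psi$ is a filter with $\|\Psi\|\le1$.

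For part (2), let $|\theta|=R$, and let $\Psi$ attain $\Lambda_m(\theta)$. Then $|\psi_i|\le1$, and
\[
\sum_i\psi_i\theta^i\sum_{t\ge i}g_t\theta^{-t}=\sum_{j\ge0}\theta^{-j}\sum_i\psi_ig_{i+j}=0 .
\]
Therefore
\[
\Big|\Psi(\theta)\sum_{t\ge m}g_t\theta^{-t}\Big|=\Big|\sum_{0\le i\le t<m}\psi_ig_t\theta^{i-t}\Big|\le m^2|g|_m .
\]
So $|\sum_{t\ge m}g_t\theta^{-t}|\le m^2\Lambda^{-1}|g|_m$ on the whole circle, and Cauchy's inequality gives the claim.

For part (3), let $g$ attain $d=d_m(\theta)$, and put $h_t=g_{t+1}-\theta g_t$. Then $h\in\cE(a)$ and $|h|_m\le(1+|\theta|)d$. Since $\theta^{-t}g_t\to0$, telescoping gives $g_m=-\sum_{t\ge m}\theta^{m-t-1}h_t$. Hence
\[
|\theta|^m\le d+|g_m|\le d+C(1+|\theta|)d\,\frac{r^m}{|\theta|-r},
\]
and the claim follows from $r\ge1$.\hfill$\Box$

\vskip5pt
\noindent\textbf{Proof of Lemma \ref{l-poly}.}
Put $\lambda=1$ if $\alpha\le2$ and $\lambda=2/\alpha$ otherwise, and let $\alpha'=\alpha\lambda=\min(\alpha,2)$. For $|\zeta|\ge1$ define
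\[
x=x(\zeta)=1+\frac\lambda4\Big(\zeta+\frac1\zeta-2\Big),\qquad
W(x)=\log|\zeta|+\frac{\alpha'}4\Re\Big(\zeta-\frac1\zeta\Big).
\]
The unit circle is mapped onto $[1-\lambda,1]$, where $W=0$. If $\alpha>2$, the points $x<1-\lambda$ correspond to $\zeta=-e^{2u}$ with $u>0$, and there $W=2u-\sinh2u\le0$. So $W\le0$ on $[0,1]$ in all cases. The points $x\ge1$ correspond to $\zeta=e^{2u}$ with $u\ge0$, and there
\[
\frac{W(x)}x=\frac{2u+\alpha'\sinh u\cosh u}{1+\lambda\sinh^2u}.
\]
We claim that
\begin{equation}\label{W}
\sup_{x\ge1}W(x)/x=\Phi(\alpha).
\end{equation}
For $\alpha\le2$ this is the definition. For $\alpha\ge2$, the ratio is $\alpha(y+\sinh y)/(\alpha-1+\cosh y)$ with $y=2u$. Its derivative has the sign of $\alpha-y\tanh(y/2)$, and its value at the critical point is $\alpha\coth(y/2)=y$. This proves (\ref{W}), and shows that the two expressions in (\ref{Phi}) agree at $\alpha=2$.

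The other stated properties of $\Phi$ now follow. For $\alpha\le2$, it is a supremum of affine functions with slopes in $[0,1]$. So it is continuous and nondecreasing there, and $\Phi(\alpha)-\alpha$ is nonincreasing. It vanishes for $\alpha\le-2$ because $u\le\sinh u\cosh u$, and small $u$ shows that it is positive for $\alpha>-2$. For $\alpha\ge2$, it is continuous and increasing, and $\Phi(\alpha)-\alpha=2\Phi/(e^\Phi+1)\in(0,1/2)$. This gives (\ref{Phi-prop}).

For part (1), note that $\alpha x(\zeta)-\alpha'(\zeta-1/\zeta)/4$ is a constant plus $\alpha'/(2\zeta)$. Hence
\[
\zeta^{-d}q(x(\zeta))\exp\big(d\alpha x(\zeta)-d\alpha'(\zeta-1/\zeta)/4\big)
\]
is analytic on $|\zeta|\ge1$, including at infinity. For real $x$, its modulus is $|q(x)|e^{d(\alpha x-W(x))}$. The maximum principle and (\ref{W}) prove (1).

For part (2), we have $|\alpha'|\le2$, so $\pi^{-1}(1+\frac{\alpha'}2\cos\varphi)\,d\varphi$ is a probability measure on $[0,\pi]$. Let $\mu$ be its image under $\varphi\mapsto x(e^{i\varphi})$. We have
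\[
x(\zeta)-x(e^{i\varphi})=\frac{\lambda\zeta}4\Big(1-\frac{e^{i\varphi}}\zeta\Big)\Big(1-\frac{e^{-i\varphi}}\zeta\Big).
\]
The logarithm of its modulus has the Fourier series $\log|\lambda\zeta/4|-2\sum_{j\ge1}j^{-1}\Re(\zeta^{-j})\cos j\varphi$. Thus, for real $x$ and a constant $c_0$,
\[
\int\log|x-y|\,d\mu(y)+\alpha x=\log\frac{\lambda|\zeta|}4-\frac{\alpha'}2\Re\frac1\zeta+\alpha x=W(x)+c_0 .
\]
Let $q_d$ be monic with $d-1$ zeros in $[1-\lambda,1]$ whose empirical distribution converges to $\mu$. Put $W_d(x)=d^{-1}\log|q_d(x)|+\alpha x-c_0$. Then $W_d\to W$ locally uniformly on $(1,\infty)$. If $x_d\to x$ in $[0,1]$, truncating the logarithm from below gives $\limsup W_d(x_d)\le W(x)\le0$. Hence $\limsup_d\max_{[0,1]}W_d\le0$. By (\ref{W}), there is a compact interval in $(1,\infty)$ on which $W(x)>\beta x$. Its interior is the required $I$.\hfill$\Box$

\vskip5pt
\noindent\textbf{Proof of Lemma \ref{l-worst}.}
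Write $\Phi=\Phi(\alpha)$, so that $\beta>\Phi\ge\alpha^+$. We build filters for clusters of a fixed size and then multiply them.

{\it Step 1: one cluster.} Let $d$ be a large integer, $h=d^{-3}$ and $N=d^4$. For a polynomial $q$ of degree at most $d$, let $M_q=\max_{0\le y\le d}|q(y)|e^{\alpha y}$. Markov's inequality for polynomials, on subintervals of length one, bounds the derivative of $q(y)e^{\alpha y}$ on $[0,d]$ by $(2d^2e^{|\alpha|}+|\alpha|)M_q$. So, for large $d$,
\[
M_q\le2\max_{0\le i<N}|q(ih)|e^{\alpha ih}.
\]
Let $|\zeta_0|=e^{\lambda h}$ with $\lambda\le\alpha$. The solutions of the recurrence of order $d+1$ with all roots equal to $\zeta_0$ are $g_i=q(ih)\zeta_0^i$. For these, $M_q\le2e^{(\alpha-\lambda)d}|g|_N$. Part (1) of Lemma \ref{l-poly}, rescaled to $[0,d]$, gives for $i\ge N$
\[
|g_i|\le e^{-(\alpha-\lambda)ih}e^{\Phi ih}M_q\le2e^{\Phi ih}|g|_N .
\]
The final bound also holds for $\zeta_0=0$, since then $g_i=0$ for $i>d$. Apply parts (3) and (1) of Lemma \ref{l-dual} at the point $\omega=e^{\beta h}$. The resulting lower bound for $\Lambda_N(\omega)$ is of order $d^{-3}e^{(\beta-\Phi)d}$. We fix $d$ so large that it exceeds $2$.

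Thus, for each $\zeta_0$ in the disc $\Delta=\{|\zeta|\le e^{\alpha h}\}$, there is a polynomial $F(\zeta)=(\zeta-\zeta_0)^{d+1}F_0(\zeta)$ of degree at most $N$ with
\begin{equation}\label{gain}
|F(\omega)|>2\|F\| .
\end{equation}
By continuity, (\ref{gain}) remains true if the $d+1$ zeros at $\zeta_0$ are moved independently within an open neighborhood of $\zeta_0$, and $\omega$ is moved slightly. Cover $\Delta$ by finitely many such neighborhoods, say $J$ of them. None of these choices depends on $n$.

{\it Step 2: all roots.} Let $\gamma(a)\le\alpha$ and $|\theta|=e^{\beta/k}$. After a rotation, $\theta>0$. Put $\ell=\lfloor hk\rfloor$. Then $\theta^\ell\to\omega$, and for large $n$ all the points $\theta_j^\ell$ lie in the open cover. Assign each of them to one neighborhood. Within each neighborhood form groups of $d+1$ points, so that at most $Jd$ points are left over in total.

For each group, take the polynomial from Step 1 with these $d+1$ zeros. For each remaining point, take $\zeta-\theta_j^\ell$. Since $\beta>\alpha$, the modulus of the latter at $\theta^\ell$ is at least $c$ times its norm, for a fixed $c\in(0,1)$. Let $\Pi$ be the product of all these polynomials, and put $\Psi(w)=\Pi(w^\ell)$. Since $w-\theta_j$ divides $w^\ell-\theta_j^\ell$, this is a filter for $a$. Moreover,
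\[
\deg\Psi\le hk\Big(\frac{Np}{d+1}+Jd\Big)=\frac{d}{d+1}\,n+O(k),\qquad
\frac{|\Psi(\theta)|}{\|\Psi\|}\ge c^{Jd}\,2^{p/(d+1)-J}.
\]
For large $n$, the degree is at most $n$ and the ratio is at least $n^2$. Part (2) of Lemma \ref{l-dual} gives $|g_t|\le e^{\beta t/k}|g|_n$ for $t\ge n$. For $t<n$ this is trivial.\hfill$\Box$

\vskip5pt
\noindent\textbf{Proof of Lemma \ref{l-short}.}
For $0<c<1$, the polynomial
\[
u(x)=(1-x)\frac{1-(cx)^N}{1-cx}
\]
has degree $N$, with $u(0)=1$ and $u(1)=0$. On the closed unit disc, $|u|\le2(1+c^N)/(1+c)$. Choose $c$ and then $N$ so that this bound is less than $e^{\eta/16}$. There is $r_0\in(0,1)$ such that $|u(x)|\le e^{\eta/16}$ for $|x|\le1+r_0$, and $|u(x)|\ge e^{-\eta/16}$ for $|x|\le r_0$. Choose $0<h\le1/(3N)$ with $e^{Bh}\le1+r_0$, and then $A>B$ with $e^{(B-A)h}<r_0$. Put
\[
\delta=\min\Big(\frac13,\frac{\eta}{16A}\Big),\quad m=\lfloor(1-\delta)n\rfloor,\quad\ell=\lfloor hk\rfloor,\quad
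\Psi(w)=w^m\prod_{j=1}^pu\big((\theta_j/w)^\ell\big).
\]
For large $n$, we have $m\ge n/2\ge pN\ell+p$. So $\Psi$ is a polynomial of degree $m$ divisible by $w^p$, and each nonzero $\theta_j$ is a zero of its own factor. Hence $\Psi$ is a filter.

Since $\gamma(a)\le B$, we have $\|\Psi\|\le e^{\eta p/16}$, and $|\Psi(w)|\ge|w|^me^{-\eta p/16}$ on $|w|=e^{A/k}$ for large $n$. Part (2) of Lemma \ref{l-dual} gives
\[
|g|_n\le n^2e^{\eta p/8+A\delta p}|g|_m\le e^{\eta p/4}|g|_m\qquad(g\in\cE(a)).
\]
By (\ref{Gamma}), part (3) of that lemma applies with $C=e^{\eta p/4}$ and $r=e^{\Gamma_n(a)/k}$. Here $|\theta|-r\ge\eta/k$ and $|\theta|\le2$. Thus, for large $n$,
\[
\Lambda_m(\theta)\ge d_m(\theta)\ge\frac{e^{\eta p/2}}{1+3k\eta^{-1}e^{\eta p/4}}\ge e^{\eta p/5},
\]
as claimed.\hfill$\Box$

\vskip5pt
\noindent\textbf{Proof of Lemma \ref{l-pert}.}
Passing to the real or imaginary part, we may assume that $g$ is real and that (\ref{big}) holds without the factor $2$. Write $G(z)=\sum_tg_tz^t=f(z)/a(z)$. For real $|\mu|\le n^{-2}$, put
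\[
a^{(\mu)}(z)=a(z)+\mu zf(z)=a(z)\big(1+\mu zG(z)\big).
\]
This polynomial belongs to $\cA_p$. Under $P_a$, we have $a^{(\mu)}(L)X_t=V_t+\mu\sum_{i<t}g_{t-1-i}V_i$. The map from the data to the noise has determinant one in every model. So the Kullback--Leibler divergence is
\[
E_a\log\frac{dP_a}{dP_{a^{(\mu)}}}=\frac{\mu^2}2\sum_{t<n}\sum_{i<t}g_i^2\le\frac{\mu^2n^2}4 .
\]
By Pinsker's inequality, $d_{TV}(P_a,P_{a^{(\mu)}})\le1/n$.

It remains to show that some $a^{(\mu)}$ has a zero in the disc $|z|<r=e^{-\beta/k}$. Suppose not. Then $F(z)=n^{-2}zG(z)$ is analytic in this disc, $F(0)=0$, and $F$ takes no value in $(-\infty,-1]\cup[1,\infty)$. The map $x\mapsto2x/(1+x^2)$ sends the unit disc conformally onto the complement of these two rays. By Schwarz's lemma, $F(z)=2\omega(z)/(1+\omega(z)^2)$ with $|\omega(z)|\le|z|/r$. Hence $|F|\le1/\sinh(1/n)\le n$ on the circle
\[
|z|=re^{-1/n}=e^{-(\beta+1/p)/k}.
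\]
Cauchy's inequality gives $|g_t|\le n^3\exp((\beta+1/p)(t+1)/k)$ for all $t$, a contradiction.\hfill$\Box$

\vskip5pt
\noindent\textbf{Proof of Lemma \ref{l-reg}.}
For part (1), apply (\ref{noise}) at $z=0$ and at $z=e^{-s/k}$ for all $s\in\frac12(\mathbb Z+i\mathbb Z)$ with $1\le\Re s\le(K+1)k\log n+1$ and $|\Im s|\le\pi k+1$. There are $O(k^2\log n)=o(n^3)$ such points. So, with probability tending to one, the normalized polynomial $v$ exceeds $n^{-K}$ in modulus at all of them. By periodicity in $\Im s$, this covers every $s_0$ with $1\le\Re s_0\le(K+1)k\log n$. For larger $\Re s_0$, the point $z=e^{-s_0/k}$ satisfies
\[
|v(z)|\ge|v(0)|-|z|\ge n^{-K}-n^{-K-1}\ge n^{-K-1}.
\]

For part (2), we may assume $y=0$ by rotation. The function $F(s)=v(e^{-s/k})$ is bounded by one on $\Re s>0$. Also $|F(s_*)|\ge n^{-K-1}$ at some point $s_*$ with $|s_*-1|\le1/2$. Fix an open disc $\Omega$ that contains $Q\cup\{|s-1|\le1/2\}$ and has closure in the half-plane. Let $s_1,\dots,s_\nu$ be the zeros of $F$ in $\Omega$, with multiplicity, and put
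\[
F_1(s)=F(s)\prod_{i=1}^\nu\frac{s+\bar s_i}{s-s_i}.
\]
Removing Blaschke factors preserves the bound, so $|F_1|\le1$ on the half-plane. On $\Omega$, we have $|s-s_i|\le c|s+\bar s_i|$ with $c=c(\Omega)<1$. Thus $n^{-K-1}\le c^\nu$, and $\nu=O(\log n)$. The function $-\log|F_1|$ is harmonic and nonnegative on $\Omega$, and it is at most $(K+1)\log n$ at $s_*$. By Harnack's inequality, it is $O(\log n)$ on $Q$. Take $Z(s)=\prod_i(s-s_i)$ and $H(s)=F_1(s)/\prod_i(s+\bar s_i)$.\hfill$\Box$

\vskip5pt
\noindent\textbf{Proof of Proposition \ref{p-noise}.}
We may assume that $\eta\le1$ and, by rotation, that $\theta=e^{\beta/k}$ with $\Gamma_n(a)+2\eta\le\beta\le B$. All constants below depend only on $B$, $\eta$ and $K$. Recall that $n^{O(1)}\tau_n=e^{o(p)}$. We use the variables $z=e^{-s/k}$ and $w=1/z$.

Suppose that $D_n(\theta)\le\tau_n$. Then there is a polynomial $f$ of degree less than $p$ such that the Taylor coefficients $e_t$ of $f(z)v(z)/a(z)$ satisfy $\sum_{t<n}|e_t-\theta^t|\le n\tau_n$. Put
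\[
G(s)=\frac{f(z)}{a(z)}=\frac{w^pf(1/w)}{\chi(w)},\qquad\sigma=\beta-\eta,\qquad S=\sup_{\Re s\ge\sigma}|G(s)| .
\]
Since $\sigma\ge\gamma(a)^++\eta$, the number $S$ is finite, and it is attained on $\Re s=\sigma$. Cauchy's inequality gives $|e_t|\le Se^{\sigma t/k}$. Therefore, for $\Re s\ge\beta+1$,
\begin{equation}\label{decomp}
G(s)\,v(e^{-s/k})=\frac1{1-e^{(\beta-s)/k}}+r(s)+T(s),
\end{equation}
where $r(s)=\sum_{t<n}(e_t-\theta^t)z^t$ and $T(s)=\sum_{t\ge n}(e_t-\theta^t)z^t$. The function $r$ is entire, and
\begin{equation}\label{rT}
\begin{aligned}
|r(s)|&\le n\tau_n&&(\Re s\ge0),\\
|T(s)|&\le2k(S+1)e^{(\beta-\Re s)p}&&(\Re s\ge\beta+1).
\end{aligned}
\end{equation}

{\it Step 1: a bound for $S$.} Fix $A_1\ge B+2$ with $(7A_1/\eta)e^{B+1-A_1}\le1/2$, and put $R_1=e^{A_1/k}$. As a function of $w$,
\[
G\cdot\prod_{j=1}^p\frac{R_1(w-\theta_j)}{R_1^2-\bar\theta_jw}
\]
is analytic on $|w|\le R_1$, and its modulus on the boundary is $|G|$. Let $|w|=e^{\sigma/k}$. Then $|w-\theta_j|\ge\eta/k$, and $R_1-|w|\le2A_1/k$ for large $n$. Hence
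\begin{align*}
|R_1^2-\bar\theta_jw|&\le R_1^2-|\theta_j|^2+R_1|w-\theta_j|\\
&\le2R_1(R_1-|w|)+3R_1|w-\theta_j|\le\frac{7A_1}\eta R_1|w-\theta_j| .
\end{align*}
By the maximum principle, $S\le(7A_1/\eta)^p|G(s^*)|$ for some $s^*$ with $\Re s^*=A_1$.

Apply part (2) of Lemma \ref{l-reg} on the disc $|s-s^*|\le1$, and let $s_1,\dots,s_\nu$ be the zeros of $Z$. By Chebyshev's theorem, the monic polynomial $\prod_i(x-|s_i-s^*|)$ has modulus at least $4^{-\nu}$ at some $x\in[0,1]$. On the circle $|s-s^*|=x$ we then have $|Z|\ge4^{-\nu}$, and so $|v(e^{-s/k})|\ge n^{-O(1)}$. The maximum principle on this circle, together with (\ref{decomp}) and (\ref{rT}), gives
\[
|G(s^*)|\le n^{O(1)}\big(\tau_n+(S+1)e^{(B+1-A_1)p}\big).
\]
Thus $S\le n^{O(1)}\big(\tau_n(7A_1/\eta)^p+2^{-p}(S+1)\big)$. For large $n$, the term containing $S$ can be absorbed on the left. We obtain, for a constant $C_1>0$,
\begin{equation}\label{S}
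S+1\le e^{C_1p}.
\end{equation}

{\it Step 2: a test function.} By Lemma \ref{l-short}, there is a filter $\Psi$ of degree at most $(1-\delta)n$ with $\|\Psi\|\le1$ and $|\Psi(\theta)|\ge e^{\eta p/5}$. The maximum principle gives $|\Psi(e^{s/k})|\le e^{(1-\delta)p(\Re s)^+}$. We use the spare length $\delta n$ to localize in frequency, by putting
\[
M(s)=\Psi(e^{s/k})\Big(\int_0^1e^{\delta sx/2}\,dx\Big)^p .
\]
This function is entire, and
\begin{equation}\label{M}
|M(\beta)|\ge e^{\eta p/5},\qquad|M(s)|\le e^{(1-\delta/2)p\Re s}\quad(\Re s\ge0).
\end{equation}
Fix $A\ge B+1$ with $\delta A/2\ge C_1+B+1$. Since $\chi$ divides $\Psi$, the product $\Psi G$ is a polynomial in $w$, so $MG$ is entire. By (\ref{S}) and the maximum principle, $|\Psi G|$ and $|\Psi|$ are at most $e^{(C_1+A)p}$ on $\Re s\le A$. On this half-plane, the integral in $M$ is at most $4e^A/(\delta|s|)$ in modulus. So we can fix $R>A$ such that
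\begin{equation}\label{far}
|M(s)G(s)|\le e^{-p}\quad\text{and}\quad|M(s)|\le e^{-p}\qquad(\Re s\le A,\ |s|\ge R).
\end{equation}

{\it Step 3: two evaluations of one integral.} Let $Q$ be the rectangle $\eta/10\le\Re s\le A$, $|\Im s|\le R$. Factor $v(e^{-s/k})=Z(s)H(s)$ for this $Q$ by Lemma \ref{l-reg}, and put
\[
\mathcal I=\int_{A-iR}^{A+iR}M(s)G(s)Z(s)\,ds .
\]
The integrand is entire. Move the path to the other three sides of the rectangle $-R\le\Re s\le A$, $|\Im s|\le R$. There $|Z|\le n^{O(1)}$, so (\ref{far}) gives $|\mathcal I|\le n^{O(1)}e^{-p}$.

On the other hand, (\ref{decomp}) gives
\[
\mathcal I=\int_{A-iR}^{A+iR}\frac{M(s)}{H(s)}\Big(\frac1{1-e^{(\beta-s)/k}}+r(s)\Big)ds
+\int_{A-iR}^{A+iR}\frac{M(s)T(s)}{H(s)}\,ds .
\]
By (\ref{rT}), (\ref{S}) and (\ref{M}), the modulus of the second integral is at most
\[
n^{O(1)}\exp\big(p[(1-\delta/2)A+C_1+B-A]\big)\le n^{O(1)}e^{-p}.
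\]
For large $n$, the only singularity of the first integrand in $Q$ is a simple pole at $s=\beta$, with residue $kM(\beta)/H(\beta)$. Move the path to the other three sides of $Q$. There $|s-\beta|\ge\eta$, so the bracket is $O(k+n\tau_n)$. Also $|M|\le e^{\eta p/10}$ there, by (\ref{M}) on the left side and by (\ref{far}) on the horizontal sides. Combining these estimates,
\[
2\pi k\,\frac{|M(\beta)|}{|H(\beta)|}\le n^{O(1)}\tau_ne^{\eta p/10}.
\]
By (\ref{M}), the left side is at least $n^{-O(1)}e^{\eta p/5}$. This is impossible for large $n$. Hence $D_n(\theta)>\tau_n$.\hfill$\Box$

\end{document}
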